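# Near-Equilibrium Cotransport by Ohmic Ion Channels Sharing a Membrane Capacitor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic electrical membrane of Qian, Zhang and Qian, with constant capacitance $C$, gating charges and several permeant ions, is studied to first order in the differences between reversal potentials. Its mean currents need not be those of any resistor network. Two two-state channels with exponential rates can hold the mean potential below both reversal potentials. Separate, perfectly selective two-state channels that interact only through the potential can approximate every positive semidefinite Onsager matrix that conserves charge, when their openings are brief and their gating charges are large compared with $\sqrt{Ck_BT}$. They can thus imitate an electroneutral cotransporter of any stoichiometry. Conversely, for any finite gating scheme whose conformations and transition states span a total gating charge $Z$, the near-equilibrium pumping efficiency is at most $[\xi/(\xi+2/5)]^2$, where $\xi=Z^2/(4Ck_BT)$. Apart from the constant $2/5$, this bound is optimal for every $\xi$.

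## Introduction

The Hodgkin-Huxley (HH) circuit [1] connects a capacitor to one battery per ion through variable resistors. Two rules of electrophysiology follow from it [2]. The resting potential lies between the extreme reversal potentials, and the highest battery is never charged by the others. Doing better is regarded as the work of a transporter, a protein that couples the movements of different ions within itself [3].

Qian, Zhang and Qian (QZQ) [4] gave the stochastic HH membrane a thermodynamically consistent form. It contains Nyquist noise, a jump of the potential whenever gating charge moves, and a detailed balance relation between the gating rates and the membrane charge. They showed that unequal reversal potentials produce dissipation, and observed that a pump is needed to maintain them. Their model invites a further question: *can the channels themselves be that pump, using one ionic gradient to build another?*

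Several earlier ideas are close. Läuger showed that a channel whose barriers change with its conformation can work as a pump [5]. Astumian *et al.* studied free energy transduction from electric noise by a four-state transport enzyme [6]. Capacitively coupled quantum dots exert a drag on each other [7]. Gating currents were included in stochastic HH equations in [8]. Recently, Howell, Xu and Cohen simulated vesicles so small that a single opening changes the potential substantially [9]. To our knowledge, it has not been determined which couplings separate, Ohmic, selective channels can produce, or how efficient these can be.

This Letter answers both questions near equilibrium, in three parts. First, we show that the rule for the resting potential can fail (Theorem 1). Secondly, we show that Onsager symmetry, the second law and charge conservation are, up to closure, the only constraints on the linear currents (Theorem 2). Thirdly, we find the best pumping efficiency at a given gating charge, up to one absolute constant (Theorem 3).

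## Stochastic membrane with several permeant ions

Let $Q$ be the mobile charge on a membrane of constant capacitance $C$. Let $K_t$ be the joint conformation of all its proteins, with values in a finite set. Conformation $i$ has gating charge $z_i$, so the potential is $V=(Q-z_i)/C$. In the notation of [4], $\epsilon_i=-z_i/C$. We measure charge in units of $\sqrt{Ck_BT}$ and potential in units of $\sqrt{k_BT/C}$.

Ion $a=1,\dots,m$ has reversal potential $u_a$ and conductance $g_{ia}\ge0$, with $\sum_ag_{ia}>0$. With independent Brownian motions $W_a$,

$$dQ=\sum_a dQ_a,\qquad dQ_a=g_{K_ta}(u_a-V)\,dt+\sqrt{2g_{K_ta}}\,dW_a. \tag{1}$$

Conformations change at fixed $Q=q$ along the edges of a connected graph, with positive $C^1$ rates $\lambda_{ij}(q)$. The QZQ detailed balance relation reads

$$f_i\lambda_{ij}=f_j\lambda_{ji}=:c_{ij},\qquad f_i(q)=\pi_i\,\varphi(q-z_i), \tag{2}$$

where $\varphi$ is the standard normal density and $\pi$ is a positive probability vector. Thus $f$ is the equilibrium law at $u=0$. We make four remarks.

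(*i*) The charge of a transition state is $x_{ij}(q)=z_i+(\ln\lambda_{ij})'(q)$. By (2),

$$(\ln c_{ij})'=-q+x_{ij}(q). \tag{3}$$

The membrane has *span at most $Z$* if all $z_i$ and all $x_{ij}(q)$ lie in one interval of length $Z$. The span is always assumed finite. For a two-state channel with gating charge $z>0$, span $z$ simply means that depolarization never slows opening and never speeds closing. The spans of separate proteins add.

(*ii*) Adding a constant to $Q$ and all $z_i$ changes nothing. Adding a constant to $V$ and all $u_a$ gives a model of the same form. We may therefore expand about $u=0$.

(*iii*) For a symmetric matrix $L$ we write $L[u]=u\cdot Lu$. A matrix $R$ is called *resistive* if

$$R[u]=\min_w\Big\{\sum_{i,a}A_{ia}(w_i-u_a)^2+\sum_{\{i,j\}}B_{ij}(w_i-w_j)^2\Big\} \tag{4}$$

with $A,B\ge0$. By the star-mesh transformation, these are exactly the forms $\sum_{a<b}R_{ab}^{\circ}(u_a-u_b)^2$ with $R^\circ_{ab}\ge0$. Hence integrals of resistive matrices are resistive. Also $R[\,|u|\,]\le R[u]$, with the absolute value taken in each coordinate.

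(*iv*) Multiplying all rates and conductances by one factor only changes the unit of time. A large conductance below therefore means one that is large relative to the gating rates.

## A variational formula for the ionic currents

For $h=(h_i(q))$ define

$$\mathcal E(h;u)=\sum_{i,a}g_{ia}\int f_i\,(h_i'-u_a)^2\,dq+\sum_{\{i,j\}}\int c_{ij}\,(h_i-h_j)^2\,dq. \tag{5}$$

Let $\mathcal D(h)=\mathcal E(h;0)$, and let $H$ be the space of locally absolutely continuous $h$ with $\mathcal D(h)<\infty$. All the weights are integrable. Truncating the values of $h$ and then cutting off in $q$ shows that compactly supported functions are dense in $H$.

The next formula is of a type familiar for reversible processes [10].

**Lemma 1.** *For small $u$, the stationary mean currents $I_a=\langle g_{K_ta}(u_a-V)\rangle$ and the mean potential satisfy*

$$I=Lu+O(\|u\|^2),\qquad L[u]=\min_{h\in H}\mathcal E(h;u),\qquad \langle V\rangle=\sum_i\int f_i\,(h_i^u)'+O(\|u\|^2),$$

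*where $h^u$ is a minimizer. The matrix $L$ is symmetric and positive semidefinite, and $L\mathbf 1=0$.*

*Proof.* The Gaussian Poincaré inequality bounds the variance of each $h_i$ by a multiple of $\mathcal D(h)$. On $[-1,1]$ the functions $f_i,f_j,c_{ij}$ are bounded below, so $\mathcal D(h)$ also controls the squared difference of the means of adjacent $h_i,h_j$. Therefore $\operatorname{Var}_f h\le{\rm const}\cdot\mathcal D(h)$.

Put $b_i=\sum_ag_{ia}u_a$. The stationary equation for a density $f\rho$ is

$$\mathcal D(\rho,k)=\sum_i b_i\int f_i\rho_i k_i'\qquad(k\in H), \tag{6}$$

where $\mathcal D(\cdot,\cdot)$ is the associated bilinear form. For small $u$, the Lax-Milgram theorem gives a unique solution of mean one. It satisfies $\rho=1+h^u+O(\|u\|^2)$ in $H$, where $h^u$ has mean zero and $\mathcal D(h^u,k)=\sum_ib_i\int f_ik_i'$. This is the Euler equation of (5).

To see that $\rho\ge0$, take $k=\rho^-$ in (6). This gives $\mathcal D(\rho^-)\le O(\|u\|)\,\|\rho^-\|_{L^2(f)}\,\mathcal D(\rho^-)^{1/2}$. By Chebyshev's inequality $\{\rho<0\}$ has probability at most $1/2$, so $\|\rho^-\|^2_{L^2(f)}\le2\operatorname{Var}_f\rho^-$. Hence $\rho^-=0$ for small $u$.

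Thus $f\rho$ is a probability density that annihilates the generator on $C_c^2$. The martingale problem is well posed, since $Q$ is Ornstein-Uhlenbeck between jumps and the rates are locally bounded. By Echeverría's theorem [11], these two facts make $f\rho$ stationary. It is the only stationary law, by irreducibility.

Finally, $\int f_iV\rho_i=\int f_i\rho_i'$. This gives the formula for $\langle V\rangle$ and, to first order,

$$I_a=\sum_ig_{ia}\int f_i\big(u_a-(h^u_i)'\big)=\tfrac12\,\partial_{u_a}\min_h\mathcal E(h;u).$$

For $u=\mathbf 1$, the function $h_i=q$ has zero energy. ∎

## Channels with brief openings

Consider $N$ separate two-state channels, each with gating charge $z$. Channel $b$ conducts only ion $a(b)$. Its conductance is $p^{-3/2}$ when open and $p$ when closed, where $p$ is its equilibrium open probability. It opens at a rate $\alpha_b(V)$ with $0\le(\ln\alpha_b)'\le z$. Relation (2) fixes its closing rate as

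$$\frac{1-p}{p}\,\frac{\varphi(V+z)}{\varphi(V)}\,\alpha_b(V+z).$$

In both rates, $V$ is the potential just before the jump. The channels interact only through $V$, and the span is $Nz$.

Put $c_b=\varphi\alpha_b$. If $n$ channels are open, the edge that opens a further channel $b$ has weight $p^n(1-p)^{N-n}c_b(q-nz)$. Define

$$L_*[u]=\min_{F,\,y}\ \sum_b\int c_b\,(l_b-F)^2\,dq,\qquad l_b(q)=u_{a(b)}\,q+y_b. \tag{7}$$

For given $y$, the best function is $F=\sum_bc_bl_b/\sum_bc_b$. Both $F$ and $F'$ grow at most linearly. What remains is a nonnegative quadratic in $y$, so a minimizer $(F^*,l^*)$ exists.

**Lemma 2.** *As $p\to0$ with $z$ and the $\alpha_b$ fixed, $L\to L_*$, and the first-order mean potential tends to $\int\varphi\,(F^*)'$.*

*Proof.* Fix $u$. Label by $0$ the conformation with all channels closed, and by $b$ the one with only $b$ open. Let $\tilde h_0=F^*$ and $\tilde h_b=l_b^*$, and let $\tilde h=0$ in all other conformations.

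The $N$ edges at $0$ contribute $(1-p)^NL_*[u]$ to $\mathcal E(\tilde h;u)$. The remaining terms total $O(p^{1/2})$. Indeed, the other edges and the closed channels have weights $O(p)$, a channel that is open alone contributes zero, and simultaneous openings have weight $O(p^2p^{-3/2})$.

Write $h^u=\tilde h+k$ and expand:

$$\mathcal E(h^u;u)=\mathcal E(\tilde h;u)+2\mathcal B+\mathcal D(k).$$

By Cauchy-Schwarz, the remaining terms contribute $O(p^{1/4})\mathcal D(k)^{1/2}$ to the cross term $\mathcal B$. The edges at $0$ contribute

$$(1-p)^N\sum_b\int j_b\,(k_b-k_0),\qquad j_b=c_b(l_b^*-F^*).$$

Optimality in (7) gives $\sum_bj_b=0$, which removes $k_0$. It also gives $\int j_b=0$. Hence, by Cauchy-Schwarz and the Gaussian Poincaré inequality,

$$\Big(\int j_bk_b\Big)^2\le\int\frac{j_b^2}{\varphi(q-z)}\ \int\varphi(q-z)\,(k_b')^2=O(p^{1/2})\,\mathcal D(k). \tag{8}$$

The first integral on the right is finite because $j_b/\varphi$ grows at most exponentially. Thus $|\mathcal B|\le O(p^{1/4})\mathcal D(k)^{1/2}$. Since $\mathcal E(h^u;u)\le\mathcal E(\tilde h;u)$, we obtain $\mathcal D(k)=O(p^{1/2})$ and $L[u]=L_*[u]+O(p^{1/2})$.

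For the potential, $\sum_i\int f_i\tilde h_i'\to\int\varphi(F^*)'$. Also $\int f_ik_i'\to0$ for every $i\ne0$, since the total conductance there is at least $1$. Finally,

$$\int\varphi k_0'=\int q\varphi\,(k_0-k_1)+\int\varphi k_1'.$$

Both terms are $O(\mathcal D(k)^{1/2})$, because $\int q^2\varphi^2/c_1$ and $\int\varphi^2/\varphi(q-z)$ are finite. ∎

***A resting potential outside the Nernst range.*** Take one K⁺ channel and one Na⁺ channel, both activated by depolarization.

**Theorem 1.** *Let $x>0$, $z\ge x+2$, $\alpha_{\rm K}=e^{xV}$ and $\alpha_{\rm Na}=e^{(x+2)V}$. Then*

$$\langle V\rangle=u_{\rm K}+\theta\,(u_{\rm Na}-u_{\rm K})+O(\|u\|^2),\qquad \lim_{p\to0}\theta<\frac12-\frac{x}{2\sqrt3}.$$

*In particular, let $x\ge\sqrt3$, let $p$ be small, and set $u_{\rm K}=0$. For all sufficiently small $u_{\rm Na}>0$, the mean potential lies below both reversal potentials.*

*Proof.* The form of $\langle V\rangle$ follows from Lemma 1, since $h^{\mathbf 1}_i=q$ up to a constant. To compute $\theta$, set $u_{\rm K}=0$ and $u_{\rm Na}=1$, and take $l_{\rm K}=0$ and $l_{\rm Na}=q-q_0$. Then $F=w(q)(q-q_0)$ with $w=(1+e^{-2q})^{-1}$, and the energy in (7) is $\int c_{\rm K}w\,(q-q_0)^2$.

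The best $q_0$ is the mean of the density proportional to $\varphi(q-x)w(q)$. It exceeds $x$ because $w$ is increasing. Since $w-\frac12$ is odd,

$$\int\varphi\,(F^*)'=\tfrac12-q_0\int\varphi w'.$$

Now $w'=\frac12\operatorname{sech}^2q\ge\frac12e^{-q^2}$ and $\int\varphi e^{-q^2}=1/\sqrt3$. Lemma 2 completes the proof. ∎

## Cotransport with arbitrary stoichiometry

A tightly coupled transporter that moves charge $\nu_a$ of ion $a$ per cycle has an Onsager form proportional to $(\nu\cdot u)^2$. It is electroneutral when $\sum_a\nu_a=0$. For example, $\nu=(1,1,-2)$ describes Na⁺-K⁺-2Cl⁻ cotransport.

**Theorem 2.** *For $m\ge2$, the closure of the set of matrices $L$ produced by (1) and (2) is the set of all symmetric positive semidefinite $M$ with $M\mathbf 1=0$. Every such $M$ can be approximated with at most $m-1$ selective two-state channels per ion, of the kind in the previous section, by taking $z$ large and then $p$ small. Each opening rate can be a sum of two Boltzmann sigmoids.*

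The idea is to use the capacitor as a carrier. Each channel gates almost only near two values of $Q$. It can open at one and close at the other, having admitted their difference as its own ion. The next channel takes over from there, and the values close up into a ring.

*Proof.* Necessity is in Lemma 1. For $0<s<1$, let $\psi_s$ be the probability density proportional to

$$\frac{\varphi(q)}{1+e^{-z(q-sz)}}.$$

Under $\psi_s$, the variable $t=z(q-sz)$ has density proportional to $e^{-t^2/(2z^2)}e^{-st}/(1+e^{-t})$. By dominated convergence, its second moment stays bounded as $z\to\infty$. Thus

$$\int\psi_s\,(q-sz)^2\,dq=O(z^{-2}). \tag{9}$$

A *ring* is specified by a strength $\gamma>0$ and levels $s_1,\dots,s_m\in(0,1)$, with indices read cyclically. It has one channel for each ion $a$, with

$$c_a=\kappa\,(\psi_{s_{a-1}}+\psi_{s_a}),\qquad \kappa=2m\gamma/z^2.$$

The opening rate $c_a/\varphi$ is a sum of two sigmoids, and its logarithmic slope lies in $[0,z]$. Put $\nu_a=s_a-s_{a-1}$. We claim that for a fixed finite family of rings with all levels distinct,

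$$L_*[u]^{1/2}=\Big(\sum_{\rm rings}\gamma\,(\nu\cdot u)^2\Big)^{1/2}+O(\|u\|z^{-2}). \tag{10}$$

The energy in (7) is now

$$\sum_{\rm rings}\kappa\sum_a\int\psi_{s_a}\big[(l_a-F)^2+(l_{a+1}-F)^2\big]. \tag{11}$$

Within a ring, the mismatches $d_a=(l_a-l_{a+1})(s_az)$ satisfy $\sum_ad_a=z\,\nu\cdot u$. Any mismatches with this sum can be obtained by choosing $y$. Hence

$$\frac\kappa2\sum_ad_a^2\ge\gamma(\nu\cdot u)^2,$$

with equality when the $d_a$ are equal.

For the lower bound, the bracket in (11) is at least $\frac12(l_a-l_{a+1})^2$. By (9) and Minkowski's inequality, replacing $l_a-l_{a+1}$ by $d_a$ changes the square root of the resulting sum by $O(\|u\|z^{-2})$.

For the upper bound, choose $y=O(z\|u\|)$ so that the mismatches in each ring are equal. Let $F$ take the value $\frac12(l_a+l_{a+1})$ at each point $s_az$. Interpolate linearly between these points, and keep $F$ constant beyond them. The points are separated by distances of order $z$, so $F$ has Lipschitz constant $O(\|u\|)$. Replacing each $\psi_s$ by a point mass at $sz$ again changes the square root of (11) by $O(\|u\|z^{-2})$. This proves (10).

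By the spectral theorem, $M[u]$ is a sum of at most $m-1$ terms $\gamma(\nu\cdot u)^2$ with $\sum_a\nu_a=0$. Scale each $\nu$ down and its $\gamma$ up, until its partial sums, shifted by $1/2$, lie in $(0,1)$. Use these as the levels. An arbitrarily small perturbation makes all levels distinct. Equation (10) and Lemma 2 finish the proof. ∎

## Pumping efficiency and gating charge

Choose a reference potential $\tau$, and split $u-\tau\mathbf 1=u^+-u^-$ into positive and negative parts. To leading order, the batteries above and below $\tau$ deliver the powers

$$P^+=u^+\cdot Lu,\qquad P^-=-u^-\cdot Lu,\qquad P^++P^-=L[u]\ge0.$$

Both are nonnegative if $L$ is resistive. We say that the membrane *pumps* if $P^+<0$, and its efficiency is then $\eta=-P^+/P^-\le1$. The case $P^-<0$ is the same with $u$ and $\tau$ reversed in sign. For three ions and $\tau$ the middle reversal potential, $\eta$ is the efficiency of Kedem and Caplan [12].

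Let $\eta^*(\xi)$ be the supremum of $\eta$ over all $m,u,\tau$ and all membranes of span at most $Z$. Here $\xi=Z^2/4$, or $Z^2/(4Ck_BT)$ in physical units.

**Theorem 3.** *Every membrane of span at most $Z$, whatever its number of conformations, has a resistive matrix $R$ such that, as quadratic forms,*

$$R\le L\le S^2R,\qquad S=\min\{(1+\xi)e^{\xi/2},\ 5+3\xi\}. \tag{12}$$

*There is an absolute constant $\xi_0$ such that, for all $\xi>0$,*

$$\Big(\frac{\xi}{\xi+\xi_0}\Big)^2\le\eta^*(\xi)\le\Big(\frac{\xi}{\xi+2/5}\Big)^2. \tag{13}$$

*For large $\xi$, three separate selective two-state channels achieve the lower bound.*

*Proof.* Put $\zeta=\sqrt\xi$, and shift $q$ so that all $z_i$ and $x_{ij}$ lie in $[-\zeta,\zeta]$. In lower bounds for $\mathcal E$ we may take $h$ compactly supported. We compare $L$ with two networks, and $R$ will be a multiple of one of them.

***A switched-capacitor network.*** Let $R_1$ be (4) with $A_{ia}=g_{ia}\pi_i$ and $B_{ij}=\int q^2c_{ij}$. The second choice is a version of Maxwell's equivalence between a switched capacitor and a resistor [13]. The trial function $h_i=w_iq$ gives $L\le R_1$.

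Conversely, given $h$, set $w_i=\int\varphi h_i'=\int q\varphi h_i$. Since $\int\varphi^2/\varphi(q-z_i)=e^{z_i^2}\le e^\xi$, Cauchy-Schwarz gives

$$\pi_i(w_i-u_a)^2\le e^\xi\int f_i(h_i'-u_a)^2,\qquad (w_i-w_j)^2\le\int\frac{q^2\varphi^2}{c_{ij}}\int c_{ij}(h_i-h_j)^2.$$

By (3), $\Phi=\ln(c_{ij}/\varphi)$ is $\zeta$-Lipschitz. If $U_1,U_2$ are independent with density $q^2\varphi$, then

$$B_{ij}\int\frac{q^2\varphi^2}{c_{ij}}=\mathbb E\cosh\big(\Phi(U_1)-\Phi(U_2)\big)\le\mathbb E\cosh\big(\zeta(U_1-U_2)\big)=(1+\xi)^2e^\xi.$$

Hence $R_1\le(1+\xi)^2e^\xi L$, which gives the first value of $S$.

***A network for each value of the charge.*** Fix $u$ and $\delta>0$. On vectors indexed by the pairs $ia$ with $g_{ia}>0$ and by the arbitrarily oriented edges $ij$, define

$$\|r\|_q^2=\sum g_{ia}f_i(q)\,r_{ia}^2+\delta^2\sum c_{ij}(q)\,r_{ij}^2.$$

Let $w(q)$ minimize this for $r_{ia}=w_i-u_a$ and $r_{ij}=w_i-w_j$. The minimizer is unique and $C^1$ in $q$. Write $r(q)$ for its residual and $\Lambda(q)=\|r\|_q^2$. Then $R_2[u]=\int\Lambda\,dq$ is resistive. Taking $w=0$ shows that $\Lambda$ has Gaussian decay.

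For a vector $k=(k_i)$, let $Dk$ have entries $k_i$ at $ia$ and $k_i-k_j$ at $ij$. Minimality says that $\langle r,Dk\rangle_q=0$ for all $k$. Let $X$ multiply entry $ia$ by $z_i$ and entry $ij$ by $x_{ij}(q)$, so that $X$ has norm at most $\zeta$. Differentiating in $q$ and using (3) gives $\langle r'+Xr,Dk\rangle_q=0$. Since $r'=Dw'$, the vector $-r'$ is the orthogonal projection of $Xr$ on the range of $D$. Therefore

$$\|r'\|_q\le\zeta\|r\|_q,\qquad\|r'+Xr\|_q\le\zeta\|r\|_q. \tag{14}$$

Moreover, $\Lambda'+q\Lambda=\langle r,Xr\rangle_q$ has modulus at most $\zeta\Lambda$. Multiplying by $q$ and integrating gives $\int q^2\Lambda\le\int\Lambda+\zeta\int|q|\Lambda$. Let $\mu$ be the positive root of $\mu^2=1+\zeta\mu$. By Cauchy-Schwarz,

$$\int q^2\Lambda\le\mu^2R_2[u],\qquad \int|q|\Lambda\le\mu R_2[u]. \tag{15}$$

For an upper bound on $L$, take $h_i=qw_i(q)$. Then $h_i'-u_a=r_{ia}+qr_{ia}'$ and $h_i-h_j=qr_{ij}$. By (14) and (15),

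$$L[u]\le\int\big[(1+\zeta|q|)^2+q^2\delta^{-2}\big]\Lambda\le(\mu^4+\mu^2\delta^{-2})R_2[u].$$

For a lower bound, take any compactly supported $h$ and write $\Lambda=\langle r,\,r+D(h'-w)\rangle_q$. Integrating, with one integration by parts on each edge, gives

$$R_2[u]=\sum\int g_{ia}f_i\,r_{ia}(h_i'-u_a)-\delta^2\sum\int c_{ij}\,(r'+Xr-qr)_{ij}\,(h_i-h_j).$$

Cauchy-Schwarz, (14) and (15) now yield

$$R_2[u]^2\le\mathcal E(h;u)\int\big[1+\delta^2(\zeta+|q|)^2\big]\Lambda\le\mathcal E(h;u)\big[1+\delta^2(\zeta+\mu)^2\big]R_2[u].$$

Choose $\delta^{-2}=\mu(\mu+\zeta)$. The product of the two comparison constants is then $\mu^2(2\mu+\zeta)^2=(3\mu^2-1)^2$. Since $\mu-\mu^{-1}=\zeta$, we have $\mu^2\le\xi+2$. This proves (12).

***The upper bound on efficiency.*** We use the algebra of [12]. Put

$$Y_\pm=L[u^\pm]^{1/2},\qquad u^+\cdot Lu^-=\chi\,Y_+Y_-,\qquad\text{so that}\quad P^\pm=Y_\pm^2-\chi Y_+Y_-.$$

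Pumping requires $Y_\pm>0$. By (12) and remark (*iii*), $L[\,|v|\,]\le S^2L[v]$ for every $v$. Taking $v=u^+/Y_+-u^-/Y_-$ gives $1+\chi\le S^2(1-\chi)$. Equivalently, $\chi\le2\omega/(1+\omega^2)$ with $\omega=(S-1)/(S+1)$. Hence

$$P^++\omega^2P^-=Y_+^2+\omega^2Y_-^2-\chi(1+\omega^2)Y_+Y_-\ge(Y_+-\omega Y_-)^2\ge0, \tag{16}$$

and $\eta\le\omega^2$. Finally, $S\le1+5\xi$. For $\xi\le2$ this follows from the convexity of $(1+\xi)e^{\xi/2}$, and for $\xi\ge2$ from the second value of $S$. Thus $\omega\le\xi/(\xi+2/5)$.

***The lower bound on efficiency.*** Suppose that the coordinate vectors $u^+=e_1$, $u^-=e_2$ have $\chi\ge2\omega/(1+\omega^2)$ for some $0<\omega<1$. Rescale them so that $Y_+=\omega Y_-$. The identity in (16) then gives $P^++\omega^2P^-\le0$, while $P^->0$. So $\eta\ge\omega^2$.

For large $\xi$, use one ring with three ions, levels $(\frac12,\frac34,\frac14)$ and $\gamma=16$. Its limiting form is $(u_1+u_2-2u_3)^2$, and $\xi=9z^2/4$. Choose $p$ small enough for each $z$. Then (10) and Lemma 2 give $Y_\pm\to1$ and

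$$2Y_+Y_-(1-\chi)\le L[e_1-e_2]=O(z^{-4}).$$

Since $1-2\omega/(1+\omega^2)=(1-\omega)^2/(1+\omega^2)$, we can take $\omega=1-O(1/\xi)$.

For bounded $\xi$, use one protein with four equiprobable conformations on a cycle. They conduct ions $1,3,2,3$ in turn, each with conductance $g$. Set $z_i=(-1)^i\zeta$ and $c_{i,i+1}=\varphi(q-z_i)$. As $g\to\infty$, the minimum of (5) tends to its minimum over lines whose slopes are the respective $u_a$. This follows as in Lemma 2: at the optimal lines the cross term is $\sum_i\int j_ik_i$ with $\int j_i=0$, and (8) holds with $O(g^{-1})$ in place of $O(p^{1/2})$.

With $u_3=0$, the slope differences around the cycle are $\Delta=(u_1,-u_2,u_2,-u_1)$. The limit is therefore

$$\sum_i\Delta_i^2+\frac14\Big(\sum_iz_i\Delta_i\Big)^2=2u_1^2+2u_2^2+\xi(u_1+u_2)^2.$$

Thus $\chi\to\xi/(2+\xi)$, and $\omega=\xi/(4+2\xi)$ is admissible for large $g$. The two ranges together give (13). ∎

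***Recovery of the HH circuit.*** Dropping the edge terms in (5) gives a lower bound on $L$, and the trial function $h_i=wq$ gives an upper bound:

$$\sum_i\pi_i\min_w\sum_ag_{ia}(w-u_a)^2\le L[u]\le\min_w\sum_{i,a}\pi_ig_{ia}(w-u_a)^2.$$

For $n$ separate copies of a fixed set of proteins, both bounds divided by $n$ have the same resistive limit, by the law of large numbers. The coupling found here is therefore invisible in that macroscopic limit.

## Summary

Near equilibrium, the QZQ membrane is a more general device than the HH circuit. Its mean potential can leave the Nernst range, and separate selective channels can approximate any electroneutral transporter. Theorem 3 identifies the resource that this requires: the best efficiency is of order $\xi^2$ for small $\xi$, and falls short of one by order $1/\xi$ for large $\xi$.

For a vesicle of diameter 40 nm, $C\approx50$ aF and $\sqrt{Ck_BT}\approx2.8$ elementary charges. The choice $x=2$, $z=4$ in Theorem 1 then corresponds to a gating charge of about $11e$, which is in the range of real channels. This is only a comparison of scales. The model treats charge as continuous, and our examples use designed kinetics. We have not treated large gradients or conformation-dependent capacitance. It also remains open whether, for separate proteins, the total span in Theorem 3 can be replaced by the span of a single protein.

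## References

1. A. L. Hodgkin and A. F. Huxley, *J. Physiol.* **117** (1952) 500.
2. B. Hille, *Ion Channels of Excitable Membranes*, 3rd ed. (Sinauer, 2001).
3. D. C. Gadsby, *Nat. Rev. Mol. Cell Biol.* **10** (2009) 344.
4. H. Qian, X.-J. Zhang and M. Qian, *Stochastic dynamics of electrical membrane with voltage-dependent ion channel fluctuations*, arXiv:1404.1548.
5. P. Läuger, *Biochim. Biophys. Acta* **552** (1979) 143.
6. R. D. Astumian, P. B. Chock, T. Y. Tsong, Y.-D. Chen and H. V. Westerhoff, *Proc. Natl. Acad. Sci. USA* **84** (1987) 434.
7. R. Sánchez, R. López, D. Sánchez and M. Büttiker, *Phys. Rev. Lett.* **104** (2010) 076801.
8. G. Schmid, I. Goychuk and P. Hänggi, *Capacitance fluctuations causing channel noise reduction in stochastic Hodgkin-Huxley systems*, arXiv:q-bio/0611040.
9. M. R. Howell, R. J. Xu and A. E. Cohen, *Electrophysiology in nanoscale compartments*, *J. Gen. Physiol.* **158** (2026) e202614011.
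10. H. Spohn, *Large Scale Dynamics of Interacting Particles* (Springer, 1991).
11. S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986), Theorem 4.9.17.
12. O. Kedem and S. R. Caplan, *Trans. Faraday Soc.* **61** (1965) 1897.
13. J. C. Maxwell, *A Treatise on Electricity and Magnetism*, Vol. 2 (Clarendon, 1873).
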